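# A Square-Root Threshold for Strategically Knowing How over Terminating Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li's tableau procedure decides the logic of strategically *knowing how* in PSPACE. The models it builds may contain cycles, and they use a separate action for each know-how formula. This paper determines how few actions the PSPACE bound tolerates when all executions must terminate. Fix a rational $\alpha\ge 0$, and ask whether a formula of length $m$ has a terminating model with at most $\max(2,\lfloor m^\alpha\rfloor)$ actions per agent. For $\alpha<1/2$, this problem is EXPTIME-complete, already for one agent and without the *knowing that* operator. For $\alpha\ge 1/2$, it is PSPACE-complete for two or more agents and NP-complete for one. For one agent, the same threshold governs the size of terminating models, without any complexity assumption.

## 1 Introduction

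Epistemic logic [10] describes what agents know to be true. Logics of *knowing how* also describe what they are able to bring about. In [17], Wang interpreted knowing how by linear plans, and satisfiability for that logic has recently been shown to be NP-complete [2]. In [6], Fervari, Herzig, Li and Wang combined *knowing that* with a *knowing how* operator based on strategies, which choose an action according to the agent's current belief state. A multi-agent logic of this kind was applied to planning in [13].

In [12], Li gave a tableau procedure for the multi-agent logic of strategically knowing how and proved that its satisfiability problem is PSPACE-complete. The completeness proof makes use of two freedoms. It introduces a new action for every know-how formula that needs a witness, and it redirects blocked nodes to their ancestors, which creates cycles. Neither freedom is available in a finite game tree, or a finite-horizon planning problem, with a small repertoire of actions.

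This paper asks how far the PSPACE bound extends to such models. Call a model a *$b$-model* if it admits no infinite sequence of moves and each agent has at most $b$ actions. We determine the complexity of deciding whether a formula of length $m$ has a $b$-model, for $b=\max(2,\lfloor m^\alpha\rfloor)$ and each fixed rational $\alpha\ge0$ (Theorem 22).

| | $0\le\alpha<1/2$ | $\alpha\ge 1/2$ |
|---|---|---|
| one agent | EXPTIME-complete | NP-complete |
| two or more agents | EXPTIME-complete | PSPACE-complete |

So the PSPACE bound survives with $\sqrt m$ actions, and with no smaller power of $m$ unless PSPACE = EXPTIME. The lower bound uses formulas of modal depth two without *knowing that*.

There is also an unconditional form of the threshold. Consider single-agent formulas with at most $k$ know-how subformulas that have a $b$-model, where $b=b(k)\ge2$. They all have $b$-models with polynomially many belief states in $k$ if and only if $b=\Omega(\sqrt k)$ (Corollary 18).

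The square root comes from extremal set theory. The goals that an agent can achieve, but has not yet achieved, must be shared out among her actions. Each goal remains achievable after the action that serves it. Thus her set of goals is covered by the goal sets of $b$ later belief states. Families in which no set is covered by $b$ others are called *cover-free* [5, 11]. Our lower bounds use the construction of such families from codes by Kautz and Singleton [11]. Our upper bounds use Füredi's proof [7] of the bound of D'yachkov and Rykov [4] and Ruszinkó [15]. These combinatorial tools are not new. What we add is the reduction, and a way of rebuilding a model one subformula at a time so that only covering conditions remain.

Apart from [12], the closest work concerns monotone modal logic. Its satisfiability problem is NP-complete [16], even with alternation-free fixpoints [9], when the number of neighbourhoods is unrestricted. Allen [1] showed that adding any fixed degree of weak aggregation makes the basic logic PSPACE-complete. Those languages have a one-step modality. The present language has none, and our bound on actions is allowed to grow with the formula.

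Section 2 recalls the logic and introduces terminating models. Section 3 proves the lower bounds. Section 4 proves the upper bounds and derives the classification. Section 5 concludes.

## 2 The logic over terminating models

This section fixes the logic of [6, 12] and the models to be studied.

Let $\mathbf P$ be a countably infinite set of letters and $\mathbf I$ a fixed finite nonempty set of agents.

**Definition 1 (Language).** With $p\in\mathbf P$ and $i\in \mathbf I$, formulas are given by
$$\varphi::=\bot\mid p\mid\neg\varphi\mid(\varphi\wedge\varphi)\mid K_i\varphi\mid Kh_i\varphi .$$

We write $|\varphi|$ for the length of $\varphi$, and we omit $i$ when only one agent is involved.

**Definition 2 (Models and semantics).** A model consists of a nonempty set $W$ of states, a valuation $V:W\to2^{\mathbf P}$, an equivalence relation $\sim_i$ and a set $\mathbf A_i$ of actions for each agent $i$, and a relation $R_a\subseteq W\times W$ for each action $a$. The classes of $\sim_i$ are called *$i$-classes*, or belief states of $i$.

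An action $a\in\mathbf A_i$ is *available* at an $i$-class $C$ if every state of $C$ has an $R_a$-successor. Its *outcomes* at $C$ are the $i$-classes that contain an $R_a$-successor of some state of $C$. A *strategy* for $i$ assigns available actions to some of the $i$-classes. A *complete execution* of a strategy is a maximal sequence of classes in which each class after the first is an outcome of the action assigned to its predecessor.

Letters and Boolean connectives have their usual meaning. Let $C$ be the $i$-class of $s$.

- $s\vDash K_i\varphi$ iff $\varphi$ holds throughout $C$.
- $s\vDash Kh_i\varphi$ iff, for some strategy for $i$, every complete execution from $C$ is finite and ends in a class throughout which $\varphi$ holds.

Formulas $K_i\varphi$ and $Kh_i\varphi$ are constant on $i$-classes, so we also evaluate them at classes.

**Definition 3 (Terminating models).** A *move* at an $i$-class $C$ is the set of outcomes of one action available at $C$. A model is *terminating* if, for each $i$, there is no infinite sequence $C_0,C_1,\dots$ of $i$-classes such that each $C_{j+1}$ belongs to a move at $C_j$. A *$b$-model* is a terminating model with $|\mathbf A_i|\le b$ for all $i$. We always assume $b\ge2$.

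In a terminating model, we fix for each $i$ a well-order $\prec$ of the $i$-classes such that $D\prec C$ whenever $D$ belongs to a move at $C$.

Truth depends only on the valuation, the classes and the moves. Conversely, suppose that each $i$-class is given a list of at most $b$ nonempty sets of $i$-classes. These lists are realized as moves by taking $\mathbf A_i=\{i\}\times\{1,\dots,b\}$ and letting $(i,j)$ relate every state of $C$ to every state of every class in the $j$-th set listed for $C$, if there is one. We therefore construct models by specifying moves. In particular, a disjoint union of $b$-models can be regarded as a $b$-model.

**Proposition 4.** *The following hold in every terminating model.*

1. *The $i$-classes satisfying $Kh_i\psi$ form the unique set $Z$ such that, for all $i$-classes $C$,*
$$C\in Z\iff C\vDash K_i\psi\ \text{ or some move at $C$ is a subset of $Z$}.$$
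2. *Let $\chi$ be $\bot$ or a $Kh_i$-formula. If $C\vDash Kh_i\psi\wedge\neg\chi$, then some $E\preceq C$ satisfies $K_i\psi\wedge\neg\chi$.*

*Proof.* (1) Recursion along $\prec$ gives exactly one such $Z$. At each class of $Z$ falsifying $K_i\psi$, choose an action whose outcomes lie in $Z$. This strategy witnesses $Kh_i\psi$ throughout $Z$. Outside $Z$, the formula $K_i\psi$ is false and every move contains a class outside $Z$. So, from a class outside $Z$, every strategy has a complete execution ending in a class that falsifies $K_i\psi$.

(2) If $C\nvDash K_i\psi$, some move at $C$ consists of classes satisfying $Kh_i\psi$. One of them falsifies $\chi$, by (1) or because moves are nonempty. Apply induction along $\prec$ to that class. ∎

**Proposition 5.** *Let $k\ge2$. If a formula with at most $k$ $Kh$-subformulas has a terminating model, then it has a $k$-model.*

*Proof.* At each $i$-class, for each subformula $Kh_i\psi$ that is true there while $K_i\psi$ is false, keep one move all of whose members satisfy $Kh_i\psi$. Delete the other moves. Induction on subformulas, using Proposition 4(1), shows that their truth values do not change. ∎

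Termination is a real restriction. The formula $\neg Kh\neg(Kh\,p\wedge Kh\neg p)$ holds in a model where one action swaps two distinguishable states, one satisfying $p$ and the other $\neg p$. In a terminating model, the $\prec$-least class satisfying this formula could have no moves, so it would satisfy $Kp\wedge K\neg p$. The cycles in the construction of [12] therefore cannot always be avoided.

**Definition 6 (The decision problem).** For a rational $\alpha\ge0$, let $b_\alpha(m)=\max(2,\lfloor m^\alpha\rfloor)$. The problem $\mathrm{SAT}_\alpha$ asks whether a given formula $\varphi$ holds at some state of some $b_\alpha(|\varphi|)$-model.

Thus $\mathrm{SAT}_0$ concerns terminating models with two actions per agent. By Proposition 5, $\mathrm{SAT}_1$ is satisfiability over all terminating models.

## 3 Lower bounds

This section encodes exponentially long derivations in formulas that mention a single agent.

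### 3.1 Rule systems and codes

**Definition 7 (Rule systems).** A *rule system* is a propositional formula $\rho(\bar x,\bar y,\bar z)$ over three $n$-tuples of letters. Its *rules* are the triples $(v,u,w)$ of vectors in $\mathbb F_2^n$ that satisfy it. For a set $\Delta$ of rules, the *$\Delta$-derivable* vectors form the least set that contains $\mathbf 0$, and that contains $v$ whenever it contains $u$ and $w$ for some $(v,u,w)\in\Delta$. We say *derivable* when $\Delta$ is the set of all rules.

Deciding whether a given vector $v^*$ is derivable in a given rule system is EXPTIME-hard. Indeed, every language in EXPTIME is accepted by an alternating machine in polynomial space [3], and we may assume that each nonhalting configuration has two successors. Code configurations by nonzero vectors, and take the rules

- $(v,\mathbf0,\mathbf0)$ for accepting $v$;
- $(v,u,u)$ for existential $v$ with successor $u$;
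- $(v,u,w)$ for universal $v$ with successors $u$ and $w$.

These rules are described by a formula computable in polynomial time. The initial configuration is derivable exactly when the input is accepted.

**Definition 8 (Codes).** For $n,r,d\ge1$, an *$(n,r,d,b)$-code* is a list of $L=4bd$ linear maps $h_1,\dots,h_L:\mathbb F_2^n\to\mathbb F_2^r$ such that any two distinct vectors have the same image under at most $d$ of them. We put
$$\Gamma=\{1,\dots,L\}\times\mathbb F_2^r,\qquad c(v)=\{(p,h_p(v))\mid 1\le p\le L\}\subseteq\Gamma .$$

The next facts are standard. The second is the Reed–Solomon construction used in [11], and the third is the Gilbert–Varshamov argument, as used for cover-free families in [14].

**Proposition 9.**

1. *In an $(n,r,d,b)$-code, if $c(u)$ is covered by at most $3b$ sets $c(v_j)$ and at most one further point, then $u$ is one of the $v_j$.*
2. *If $n\le rd$ and $2^r\ge4bd$, an $(n,r,d,b)$-code can be computed in time polynomial in $2^r$.*
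3. *If $2^r\ge32b$, an $(n,r,n,b)$-code exists.*

*Proof.* (1) Otherwise $4bd=|c(u)|\le3bd+1$, which is impossible since $bd\ge2$.

(2) Embed $\mathbb F_2^n$ linearly in the polynomials of degree less than $d$ over the field with $2^r$ elements. Let the $h_p$ be evaluation at $L$ distinct points. Distinct polynomials agree at fewer than $d$ points.

(3) Choose $L=4bn$ linear maps independently and uniformly. A fixed nonzero vector is sent to zero by at least $n$ of them with probability at most $\binom Ln2^{-rn}\le(e/8)^n<2^{-n}$. Take a union bound over the nonzero vectors. ∎

### 3.2 The reduction

Fix a rule system $\rho$, a target $v^*\in\mathbb F_2^n$ and an $(n,r,d,b)$-code. Take a new letter $g_\gamma$ for each $\gamma\in\Gamma$. A vector $v$ will be represented by the agent's knowing how to achieve each $g_\gamma$ with $\gamma\in c(v)$.

Let $\mathit{in}_\gamma(\bar x)$ be a propositional formula saying that $\gamma\in c(\bar x)$. It is a conjunction of $r$ parity conditions, so it can be written with length $O(rn^2)$. Let the formulas $\mathit{name}_\gamma$ be pairwise inconsistent, individually satisfiable conjunctions of $\lceil\log_2|\Gamma|\rceil$ literals over further new letters. Define
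$$
\begin{aligned}
\mathit{Src}\ &=\ \bigwedge_{\gamma\notin c(\mathbf 0)}\neg Kh\,g_\gamma,\\
\mathit{Rule}\ &=\ \rho(\bar x,\bar y,\bar z)\ \wedge\ \bigwedge_{\gamma}(g_\gamma\to \mathit{name}_\gamma)\\
&\qquad\wedge\ \bigwedge_\gamma\big((\mathit{in}_\gamma(\bar y)\vee \mathit{in}_\gamma(\bar z))\to Kh\,g_\gamma\big)\\
&\qquad\wedge\ \bigwedge_\gamma\big(Kh\,g_\gamma\to (\mathit{in}_\gamma(\bar x)\vee \mathit{in}_\gamma(\bar y)\vee \mathit{in}_\gamma(\bar z))\big),\\
\mathit{Inv}\ &=\ \mathit{Src}\vee \mathit{Rule},\\
\varphi^*\ &=\ \neg Kh\neg \mathit{Inv}\ \wedge\bigwedge_{\gamma\in c(v^*)}Kh\,g_\gamma .
\end{aligned}
$$
The formula $\varphi^*$ contains no $K$, nests $Kh$ to depth two, and has $|\Gamma|+1$ distinct $Kh$-subformulas. Its length is $O\big(|\rho|+|\Gamma|(rn^2+\log|\Gamma|)\big)$.

For a class $C$, let $G(C)=\{\gamma\mid C\vDash Kh\,g_\gamma\}$. Suppose that $\bar x,\bar y,\bar z$ have the values $v,u,w$ at a state of $C$ satisfying $\mathit{Rule}$. Then $(v,u,w)$ is a rule, at most one $g_\gamma$ is true at that state, and
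$$c(u)\cup c(w)\ \subseteq\ G(C)\ \subseteq\ c(v)\cup c(u)\cup c(w).\tag{$*$}$$

**Lemma 10.** *If $v^*$ is derivable, then $\varphi^*$ has a finite $2$-model in which all classes are singletons.*

*Proof.* List distinct vectors, starting with $\mathbf0$ and ending with $v^*$, so that each listed $v\neq\mathbf 0$ has a rule $(v,u,w)$ with $u$ and $w$ listed earlier. We identify states with their classes. Any other agents have no moves.

For each listed $u$, create a state $o_u$ without moves at which $g_\gamma$ is true exactly for $\gamma\in c(u)$. Put $s_{\mathbf0}=o_{\mathbf0}$. For each listed $v\ne\mathbf0$, with its rule $(v,u,w)$, create states $s_{v,0},\dots,s_{v,L}$ and put $s_v=s_{v,L}$. At all of them, $\bar x,\bar y,\bar z$ have the values $v,u,w$.

- At $s_{v,0}$, every $g_\gamma$ is false. The moves are $\{s_u,o_u\}$ and $\{s_w,o_w\}$.
- At $s_{v,p}$ with $p\ge1$, the letter $g_\gamma$ is true only for $\gamma=(p,h_p(v))$, and $\mathit{name}_\gamma$ holds for this $\gamma$. The only move is $\{s_{v,p-1}\}$.

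This is a finite $2$-model, and $G(o_u)=c(u)$. By Proposition 4(1) and induction along the list and on $p$,
$$G(s_{v,p})=c(u)\cup c(w)\cup\{(p',h_{p'}(v))\mid 1\le p'\le p\}.$$
For $p=0$ this uses $c(u)\subseteq G(s_u)$, which gives $G(s_u)\cap G(o_u)=c(u)$, and likewise for $w$.

Hence $s_{\mathbf0}$ satisfies $\mathit{Src}$ and every $s_{v,p}$ satisfies $\mathit{Rule}$. Every move at one of these states contains another of them. By induction along $\prec$, none of them satisfies $Kh\neg \mathit{Inv}$. Therefore $s_{v^*}\vDash\varphi^*$. ∎

**Lemma 11.** *If $\varphi^*$ holds in a $b$-model, then $v^*$ is $\Delta$-derivable for some set $\Delta$ of rules whose size is at most the number of classes of that model.*

*Proof.* Call a class *live* if it falsifies $Kh\neg \mathit{Inv}$. By Proposition 4(1), a live class contains a state satisfying $\mathit{Inv}$, and each of its moves contains a live class. Choose one state satisfying $\mathit{Inv}$ in every live class. Let $\Delta$ consist of the values of $(\bar x,\bar y,\bar z)$ at the chosen states that satisfy $\mathit{Rule}$.

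We claim that, for every live $C$, the set $G(C)$ is covered by at most three sets $c(v)$ with $v$ $\Delta$-derivable. The proof is by induction along $\prec$.

If the chosen state of $C$ satisfies $\mathit{Src}$, then $G(C)\subseteq c(\mathbf0)$. Otherwise it satisfies $\mathit{Rule}$, and $(*)$ holds for some $(v,u,w)\in\Delta$. Pick a live class from each move at $C$, obtaining $D_1,\dots,D_a\prec C$ with $a\le b$. If $\gamma\in G(C)$, then either $C\vDash Kg_\gamma$, or all members of some move satisfy $Kh\,g_\gamma$. The first case occurs for at most one $\gamma$. In the second case, $\gamma\in G(D_j)$ for some $j$.

By the induction hypothesis, $G(C)$ is therefore covered by one point and at most $3b$ sets $c(v')$ with $v'$ $\Delta$-derivable. Since $c(u)$ and $c(w)$ are subsets of $G(C)$, Proposition 9(1) shows that $u$ and $w$ are $\Delta$-derivable. So is $v$, and the claim for $C$ follows from $(*)$.

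A class $C$ satisfying $\varphi^*$ is live and has $c(v^*)\subseteq G(C)$. The claim and Proposition 9(1) show that $v^*$ is $\Delta$-derivable. ∎

### 3.3 Hardness and large models

Lemma 10 needs only two actions, while Lemma 11 tolerates $b$ actions. The cost of this tolerance is roughly a factor $b^2$ in the length of the formula.

**Theorem 12 (Hardness).** *For $0\le\alpha<1/2$, the problem $\mathrm{SAT}_\alpha$ is EXPTIME-hard. This holds for formulas that mention one agent, contain no $K$, and nest $Kh$ to depth two.*

*Proof.* Fix an integer $\kappa\ge1$ with $\alpha(2\kappa+5)\le\kappa$, which is possible since $\alpha<1/2$. Given $\rho$ and $v^*$, put $N=n+|\rho|$, $b=N^\kappa$ and $d=n$. Choose $r$ with $4bn\le2^r<8bn$, and build $\varphi^*$ from the code of Proposition 9(2). This takes polynomial time.

Since $|\Gamma|<32b^2n^2$, we have $|\varphi^*|\le N^{2\kappa+5}$ once $N$ exceeds a constant, which we ensure by padding $\rho$. Thus $2\le b_\alpha(|\varphi^*|)\le b$. By Lemmas 10 and 11, $\varphi^*$ has a $b_\alpha(|\varphi^*|)$-model iff $v^*$ is derivable. ∎

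For the single-agent logic and $k\ge2$, let $\mu(k,b)$ be the least number such that every formula with at most $k$ $Kh$-subformulas that has a $b$-model has a $b$-model with at most $\mu(k,b)$ classes. Theorem 17 will show that this number is finite.

**Theorem 13 (Large models).** *Let $q$ be the largest power of two with $q^2<k$. Then*
$$\mu(k,b)\ \ge\ q^{\lfloor q/(4b)\rfloor}-1\qquad\text{and}\qquad\mu(k,b)\ \ge\ 2^{\lfloor (k-1)/(256b^2)\rfloor}-1 .$$
*Both bounds are witnessed by formulas of length polynomial in $k$.*

*Proof.* A bound whose exponent is zero is trivial. Read vectors as integers, and use the rules $(v+1,v,v)$ for $0\le v<2^n-1$, with target $v^*=2^n-1$. The target is derivable, but only by using all $2^n-1$ rules. By Lemmas 10 and 11, $\varphi^*$ has a $b$-model, and each such model has at least $2^n-1$ classes.

For the first bound, apply Proposition 9(2) with $2^r=q$, $d=\lfloor q/(4b)\rfloor$ and $n=rd$. Then $|\Gamma|\le q^2<k$.

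For the second, apply Proposition 9(3) with $32b\le2^r<64b$ and $n=\lfloor(k-1)/(256b^2)\rfloor$. Then $|\Gamma|\le256b^2n<k$.

In both cases $n,r\le k$, so $|\varphi^*|$ is polynomial in $k$. ∎

## 4 Upper bounds and complexity

This section shows that the factor $b^2$ paid in Section 3 is necessary.

### 4.1 Cover-free sequences

Put $F(k,b)=b^{\,5+8k/b^2}$. The following proof is Füredi's counting argument [7]. We give it in full because our sets are only assumed not to be covered by *earlier* sets.

**Proposition 14.** *Let $k\ge1$, and let $X_1,\dots,X_N$ be nonempty subsets of a set with at most $k$ elements. If no $X_p$ is covered by at most $b$ earlier members of the sequence, then $N\le F(k,b)$.*

*Proof.* Let $t=\lceil 2k/(b(b+1))\rceil$, so that $1\le t\le k$. Call $X_p$ *novel* if it has a nonempty subset of size at most $t$ that lies in no earlier member. Different novel members have different such subsets. So their number is at most
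$$\sum_{j=1}^t\binom kj\le(ek/t)^t\le\big(eb(b+1)/2\big)^t\le b^{4t}.$$

Suppose that $b+1$ members $Y_0,\dots,Y_b$, listed in order, are not novel. Let $Z_j=Y_j\setminus(Y_0\cup\dots\cup Y_{j-1})$. If $|Z_j|\le t(b-j)$, we can split $Z_j$ into at most $b-j$ nonempty parts of size at most $t$. Each part lies in a member earlier than $Y_j$. These members, together with $Y_0,\dots,Y_{j-1}$, cover $Y_j$, contrary to the hypothesis. So $|Z_j|>t(b-j)$ for all $j$. Since the $Z_j$ are disjoint, we get $k>tb(b+1)/2\ge k$, a contradiction.

Hence $N\le b+b^{4t}\le b^{4t+1}$. Finally, $t\le1+2k/b^2$. ∎

**Definition 15 (Pending formulas).** Given a finite set $\Theta$ of $Kh_i$-formulas and an $i$-class $C$, let $P(C)$ be the set of members of $\Theta$ true at $C$. The set of *pending* formulas is
$$P^-(C)=\{Kh_i\chi\in P(C)\mid C\nvDash K_i\chi\}.$$

**Lemma 16 (Covering lemma).** *Consider a $b$-model, a set $\Theta$ of at most $k$ $Kh_i$-formulas, where $k\ge1$, and any $Kh_i$-formula $\theta$. There is a set $B$ of at most $(b+1)F(k,b)$ $i$-classes, all falsifying $\theta$, with the following property. For every $i$-class $C$ falsifying $\theta$, there are $D_1,\dots,D_a\in B$ with $0\le a\le b$ such that*
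$$D_1,\dots,D_a\prec C\qquad\text{and}\qquad P^-(C)\subseteq P(D_1)\cup\dots\cup P(D_a).$$

*Proof.* Go through the classes falsifying $\theta$ in the order $\prec$. Declare $C$ *critical* if $P(C)$ is not covered by at most $b$ sets $P(D)$ with $D\prec C$ critical. The empty cover is allowed, so a critical class has $P(C)\ne\emptyset$. By Proposition 14, there are at most $F(k,b)$ critical classes, even if the model is infinite.

By Proposition 4(1), every move at a critical class contains a class falsifying $\theta$. Pick one from each such move. Let $B$ consist of the critical classes and the picked classes.

If $C$ is not critical, the required $D_j$ exist by definition. If $C$ is critical, take the classes picked from its moves. Each pending formula holds at all members of some move, and so at one of the picked classes. ∎

### 4.2 Small models for one agent

We cannot simply give $C$ the moves $\{D_1\},\dots,\{D_a\}$, because the $D_j$ may satisfy know-how formulas that are false at $C$. We therefore add to each move a copy of $C$, which removes the unwanted abilities. This copy only has to be correct for the subformulas that precede $\theta$, so the construction is not circular.

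**Theorem 17 (Small models).** *In the single-agent logic, let $\varphi$ have at most $k$ $Kh$-subformulas, where $k\ge1$. If $\varphi$ has a $b$-model, then it has a $b$-model with at most $8k^3\,b^{\,6+8k/b^2}$ classes, each containing at most $|\varphi|+1$ states.*

*Proof.* Let $\varphi$ hold at a state $s_0$ of a $b$-model $M$. If $\varphi$ has no $Kh$-subformulas, the class of $s_0$, thinned out as below, suffices. Otherwise we may assume that it has exactly $k$, since the bound increases with $k$.

List them as $\theta_j=Kh\,\psi_j$ for $1\le j\le k$, so that the $Kh$-subformulas of $\psi_j$ come before $\theta_j$. Put $\Theta=\{\theta_1,\dots,\theta_k\}$ and $\theta_0=\bot$.

*The classes.* Let $B_\ell$ be given by Lemma 16 for $\Theta$ and $\theta_\ell$, where $1\le\ell\le k$. For $0\le j<\ell\le k$, let $E_{\ell,j}$ be the $\prec$-least class satisfying $K\psi_\ell\wedge\neg\theta_j$, if there is one. These classes play the role of the action successors in the tableau of [12]. Let $S$ consist of the class of $s_0$, all the $E_{\ell,j}$, and all members of the $B_\ell$.

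For $C\in S$, choose a nonempty $C^\circ\subseteq C$ with at most $|\varphi|+1$ states. It must contain $s_0$ if $s_0\in C$, and it must contain a counterexample to each subformula of $\varphi$ that fails somewhere in $C$.

The new model has the classes $C^\ell=C^\circ\times\{\ell\}$ for $C\in S$ and $0\le\ell\le k$. The state $(s,\ell)$ has the valuation of $s$. The number of classes is at most
$$(k+1)\big(1+k^2+k(b+1)F(k,b)\big)\le8k^3\,b\,F(k,b).$$

*The moves.* The classes $C^0$ have no moves. For $\ell\ge1$, the moves at $C^\ell$ depend on what is true at $C$ in $M$.

- (a) If $C\vDash K\psi_\ell$, the only move is $\{C^{\ell-1}\}$.
- (b) If $C\vDash\theta_\ell\wedge\neg K\psi_\ell$, the moves are $\{C^{\ell-1}\}$ and $\{E_{\ell,j}^{\,\ell}\mid 0\le j<\ell,\ C\nvDash\theta_j\}$. By Proposition 4(2), these $E_{\ell,j}$ exist and strictly precede $C$. The second move is nonempty because $j=0$ qualifies.
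- (c) If $C\nvDash\theta_\ell$, take $D_1,\dots,D_a\in B_\ell$ as in Lemma 16. The moves are $\{C^{\ell-1},D_p^{\,\ell}\}$ for $1\le p\le a$.

Each class has at most $b$ moves. Each outcome at $C^\ell$ is either $C^{\ell-1}$ or some $D^\ell$ with $D\prec C$. So the new model is a $b$-model.

*Truth.* We show by induction on the subformula $\chi$ of $\varphi$ that, whenever all $Kh$-subformulas of $\chi$ are among $\theta_1,\dots,\theta_\ell$,
$$(s,\ell)\vDash\chi\iff M,s\vDash\chi .$$
Letters and Boolean connectives are immediate, and the case of $K$ follows from the choice of $C^\circ$.

Let $\chi=\theta_j$, so that $\ell\ge j$. By the induction hypothesis and the choice of $C^\circ$, the formula $K\psi_j$ holds at $C^\ell$ iff it holds at $C$. We prove the same for $\theta_j$ by an inner induction on the pairs $(\ell,C)$ with $\ell\ge j$, ordered lexicographically. We use Proposition 4(1) throughout.

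Suppose that $C\vDash\theta_j$. If $C\vDash K\psi_j$, we are done, so assume that $\theta_j\in P^-(C)$. We find a move at $C^\ell$ all of whose members satisfy $\theta_j$.

- If $\ell=j$, case (b) applies, and the second move consists of classes satisfying $K\psi_j$.
- If $\ell>j$ and (a) or (b) applies, take $\{C^{\ell-1}\}$.
- If $\ell>j$ and (c) applies, some $D_p$ satisfies $\theta_j$. Take $\{C^{\ell-1},D_p^{\,\ell}\}$.

Suppose that $C\nvDash\theta_j$. Then $K\psi_j$ fails at $C^\ell$, and we check that every move contains a class falsifying $\theta_j$.

- If $\ell=j$, case (c) applies, and every move contains some $D_p^{\,j}$ with $D_p\nvDash\theta_j$.
- If $\ell>j$, every move contains $C^{\ell-1}$ or $E_{\ell,j}^{\,\ell}$, and both $C$ and $E_{\ell,j}$ falsify $\theta_j$.

This completes both inductions. In particular, $(s_0,k)\vDash\varphi$. ∎

**Corollary 18.** *Let $\beta$ be any function on the natural numbers with integer values $\beta(k)\ge2$. Then $\mu(k,\beta(k))$ is bounded by a polynomial in $k$ if and only if $\beta(k)=\Omega(\sqrt k)$.*

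*Proof.* Suppose that $\beta(k)=\Omega(\sqrt k)$, and put $b=\min(\beta(k),k)$. By Proposition 5, $\mu(k,\beta(k))\le\mu(k,b)$. Since $b\le k$ and $k/b^2$ is bounded, Theorem 17 gives a polynomial bound.

Otherwise, $\beta(k)/\sqrt k$ tends to zero along a subsequence. In the first bound of Theorem 13 we have $q\ge\sqrt k/2$. So the exponent $\lfloor q/(4\beta(k))\rfloor$ tends to infinity along that subsequence, and the bound exceeds every polynomial in $k$. ∎

### 4.3 Several agents

With several agents, epistemic formulas alone can force exponential models. We therefore turn the preceding construction into a recursive test that adds one subformula at a time.

Call a finite set $\Phi$ of formulas *closed* if it is closed under subformulas and contains $K_i\psi$ whenever it contains $Kh_i\psi$. The *$\Phi$-type* of a state is the set of members of $\Phi$ true there. Let $T(\Phi)$ be the set of $\Phi$-types occurring in $b$-models. Two types *$i$-agree* if they contain the same $K_i$-formulas and the same $Kh_i$-formulas.

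**Proposition 19.** *Let $\Phi$ be closed. Label each state of a terminating model by a member of $T(\Phi)$ that agrees with its valuation on the letters in $\Phi$. Suppose that, for each agent $i$ and each $i$-class $C$:*

1. *the labels in $C$ pairwise $i$-agree;*
2. *if they omit $K_i\chi\in\Phi$, then one of them omits $\chi$;*
3. *they contain $Kh_i\chi\in\Phi$ iff they contain $K_i\chi$ or some move at $C$ consists of classes whose labels contain $Kh_i\chi$.*

*Then the label of every state is its $\Phi$-type.*

*Proof.* Use induction on formulas, treating $K_i\chi$ before $Kh_i\chi$. Members of $T(\Phi)$ respect the Boolean connectives and contain $\chi$ whenever they contain $K_i\chi$. With (1) and (2), this settles all cases except $Kh_i\chi$. That case follows from (3) and the uniqueness in Proposition 4(1). ∎

For $\tau\in T(\Phi)$, let $P_i(\tau)$ be its set of $Kh_i$-formulas, and let $P_i^-(\tau)=\{Kh_i\chi\in\tau\mid K_i\chi\notin\tau\}$.

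**Definition 20 (Cells and chains).** An *$i$-cell* is a nonempty set of at most $|\Phi|+2$ pairwise $i$-agreeing members of $T(\Phi)$ such that, whenever they omit $K_i\chi\in\Phi$, one of them omits $\chi$.

For $K_i\psi\in\Phi$, an *$(i,\psi)$-chain* is a finite sequence of members of $T(\Phi)$, all omitting $K_i\psi$, such that for each member $\tau$ the set $P_i^-(\tau)$ is covered by at most $b$ sets $P_i(\tau')$ with $\tau'$ earlier in the sequence.

**Lemma 21 (Extension lemma).** *Let $\Phi$ and $\Phi'=\Phi\cup\{\theta\}$ be closed, with $\theta\notin\Phi$. Let $k\ge1$ bound the number of $Kh$-formulas in $\Phi$, and let $\tau\in T(\Phi)$.*

1. *Let $\theta=K_i\psi$. Then $\tau\cup\{\theta\}\in T(\Phi')$ iff $\tau$ lies in an $i$-cell all of whose members contain $\psi$. Also, $\tau\in T(\Phi')$ iff $\tau$ lies in an $i$-cell with a member omitting $\psi$.*
2. *Let $\theta=Kh_i\psi$. Then $\tau\cup\{\theta\}\in T(\Phi')$ iff, whenever $\chi$ is $\bot$ or a $Kh_i$-formula in $\Phi\setminus\tau$, some $\tau_\chi\in T(\Phi)$ contains $K_i\psi$ and omits $\chi$.*
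3. *Let $\theta=Kh_i\psi$. Then $\tau\in T(\Phi')$ iff some $(i,\psi)$-chain ends with $\tau$. If such a chain exists, there is one of length at most $(b+1)F(k,b)+1$.*

*Proof.* (1) Given a state with the required $\Phi'$-type, collect its $\Phi$-type and the $\Phi$-types of states in its $i$-class that witness the false $K_i$-formulas of $\Phi'$, one for each formula. This is a cell of the required kind.

Conversely, let $X$ be an $i$-cell. For each $\xi\in X$, take a $b$-model with a state $w_\xi$ of $\Phi$-type $\xi$, and form the disjoint union. Add a new state $s_\xi$ with the valuation of $w_\xi$, and put it in the $j$-class of $w_\xi$ for every $j\ne i$. The enlarged classes keep their moves and their places in other moves. The new states form one new $i$-class, which receives the moves of the $i$-class of any one $w_\xi$. No move contains the new class, so the result is a $b$-model.

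Label $s_\xi$ by $\xi$, and label the old states by their old $\Phi$-types. The old classes have the same sets of labels as before, and the new class satisfies the conditions of Proposition 19 because $X$ is a cell. So the $\Phi$-types in the new class are exactly the members of $X$. Hence $\theta$ holds there iff all of them contain $\psi$.

(2) The condition is necessary by Proposition 4(2).

For sufficiency, take the disjoint union of the following $b$-models:

- a model with a state of $\Phi$-type $\tau$, whose $i$-class we call $C$;
- a second copy of that model, in which $C'$ corresponds to $C$;
- for each $\chi$, a model with a state of $\Phi$-type $\tau_\chi$, whose $i$-class we call $E_\chi$.

Replace the moves at $C$ by two moves, namely $\{C'\}$ and the set of all $E_\chi$. These lead into other summands, from which there is no return, so the result is a $b$-model.

Label every state by its old $\Phi$-type. Only condition (3) of Proposition 19 at $C$ needs checking. A $Kh_i$-formula in $\tau$ is witnessed by $\{C'\}$. If $\chi=Kh_i\eta$ belongs to $\Phi\setminus\tau$, then $K_i\eta\notin\tau$, and $\chi$ is omitted at both $C'$ and $E_\chi$. Thus all $\Phi$-types are preserved. The second move shows that $C\vDash\theta$.

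(3) Suppose that a state of $\Phi$-type $\tau$ in a $b$-model falsifies $\theta$, and let $C$ be its $i$-class. Apply Lemma 16 to $\theta$, with $\Theta$ the set of $Kh_i$-formulas in $\Phi$. List the members of $B$ that precede $C$ in the order $\prec$. Take the $\Phi$-type of one state from each, and append $\tau$. All these classes falsify $\theta$, and hence $K_i\psi$. By Lemma 16, this is a chain within the stated length.

Conversely, we show by induction along a chain that each member $\tau$ belongs to $T(\Phi')$. Let $P_i^-(\tau)\subseteq P_i(\tau_1)\cup\dots\cup P_i(\tau_a)$ for earlier members $\tau_1,\dots,\tau_a$, with $a\le b$. By the induction hypothesis, each $\tau_p$ occurs in an $i$-class $D_p$ of some $b$-model, with $D_p\nvDash\theta$. Take the disjoint union of these models and of two models containing $C$ and $C'$ as in (2). Replace the moves at $C$ by
$$\{C',D_1\},\ \dots,\ \{C',D_a\}.$$
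As before, the result is a $b$-model, and we label states by their old $\Phi$-types.

Every member of $P_i^-(\tau)$ is witnessed by one of the new moves. No $Kh_i$-formula in $\Phi\setminus\tau$ is witnessed, since each move contains $C'$. By Proposition 19, all $\Phi$-types are preserved. The summands containing the $D_p$ are unchanged, so every move at $C$ contains a class falsifying $\theta$. Since $K_i\psi\notin\tau$, it follows that $C\nvDash\theta$. ∎

### 4.4 Complexity

The classification now follows from Theorem 12, Theorem 17 and Lemma 21.

**Theorem 22.** *Fix a rational $\alpha\ge0$ and a finite nonempty set $\mathbf I$ of agents. The problem $\mathrm{SAT}_\alpha$, of satisfiability over terminating models with at most $\max(2,\lfloor|\varphi|^\alpha\rfloor)$ actions per agent, is*

1. *EXPTIME-complete if $\alpha<1/2$;*
2. *PSPACE-complete if $\alpha\ge1/2$ and $|\mathbf I|\ge2$;*
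3. *NP-complete if $\alpha\ge1/2$ and $|\mathbf I|=1$.*

*Proof.* Let $m=|\varphi|$ and $b=b_\alpha(m)$. The least closed set containing $\varphi$ has at most $2m$ members. Add them one at a time to obtain closed sets $\emptyset=\Phi_0\subset\dots\subset\Phi_h$. Then $T(\Phi_0)=\{\emptyset\}$, and $\varphi$ has a $b$-model iff it belongs to some member of $T(\Phi_h)$.

Every member of $T(\Phi_{\ell+1})$ restricts to a member of $T(\Phi_\ell)$. If the added formula is a letter, it occurs nowhere in $\Phi_\ell$, so both extensions of each type occur. If it is $\bot$ or a Boolean compound, its value is determined. Lemma 21 covers the remaining cases.

(1) Compute the sets $T(\Phi_\ell)$ in turn. Each has at most $2^{2m}$ members, and there are $2^{O(m^2)}$ possible cells. The types that end a chain are found by saturation: repeatedly add a type that omits $K_i\psi$ and whose pending formulas are covered by at most $b$ types already added. This takes time $2^{O(mb)}$, and $b$ is polynomial in $m$. So the problem is in EXPTIME. Hardness is Theorem 12.

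(2) If $\alpha\ge1/2$, then $b\ge\sqrt m/2$. So $F(m,b)\le b^{37}$, which is polynomial in $m$. By Lemma 21, membership in $T(\Phi_{\ell+1})$ can be decided by running through all lists of polynomially many subsets of $\Phi_\ell$. For each list, check the conditions of the lemma, testing membership in $T(\Phi_\ell)$ recursively. Each level of the recursion uses polynomial space, and there are at most $2m$ levels. So the problem is in PSPACE.

Satisfiability in the epistemic logic S5 with at least two agents is PSPACE-hard [8]. An epistemic model without actions is a $b$-model, so this hardness transfers.

(3) Again $b\ge\sqrt m/2$, so Theorem 17 with $k=m$ gives a model of polynomial size. Guess its states, classes and moves, and its valuation on the letters of $\varphi$. Check that there are at most $b$ moves at each class and that they create no cycle. Then evaluate $\varphi$ by Proposition 4(1). This takes polynomial time. Hardness is inherited from propositional logic. ∎

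## 5 Conclusion

This paper located the limit of the PSPACE bound of [12] over terminating models. The bound holds when each agent may use about $\sqrt m$ actions, and for one agent it then improves to NP. With two actions, or with $m^\alpha$ actions for any fixed $0<\alpha<1/2$, the problem is EXPTIME-complete. The models in Lemma 10 have singleton classes, so the hardness does not depend on uncertainty about the current state.

For one agent and $2\le b\le k$, Theorems 13 and 17 place the worst-case number of belief states between $2^{\Omega(k/b^2)}$ and $k^{O(1)}\,2^{O(k\log b/b^2)}$, up to a constant factor. The same factor $\log b$ separates the classical lower and upper bounds for cover-free families, and we have not closed this gap. It does not affect the exponent $1/2$ in Theorem 22 or the exact condition in Corollary 18.

## References

[1] M. Allen. Complexity results for logics of local reasoning and inconsistent belief. *TARK*, 2005.

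[2] C. Areces, P. Barceló, V. Cassano, P. F. Castro, S. Demri and R. Fervari. Satisfiability for knowing how over linear plans is NP-complete. arXiv:2605.19819, 2026.

[3] A. K. Chandra, D. C. Kozen and L. J. Stockmeyer. Alternation. *Journal of the ACM* 28, 1981.

[4] A. G. D'yachkov and V. V. Rykov. Bounds on the length of disjunctive codes. *Problemy Peredachi Informatsii* 18, 1982.

[5] P. Erdős, P. Frankl and Z. Füredi. Families of finite sets in which no set is covered by the union of $r$ others. *Israel Journal of Mathematics* 51, 1985.

[6] R. Fervari, A. Herzig, Y. Li and Y. Wang. Strategically knowing how. *IJCAI*, 2017. arXiv:1705.05254.

[7] Z. Füredi. On $r$-cover-free families. *Journal of Combinatorial Theory, Series A* 73, 1996.

[8] J. Y. Halpern and Y. Moses. A guide to completeness and complexity for modal logics of knowledge and belief. *Artificial Intelligence* 54, 1992.

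[9] D. Hausmann and L. Schröder. NP reasoning in the monotone $\mu$-calculus. *IJCAR*, 2020. arXiv:2002.05075.

[10] J. Hintikka. *Knowledge and Belief*. Cornell University Press, 1962.

[11] W. H. Kautz and R. C. Singleton. Nonrandom binary superimposed codes. *IEEE Transactions on Information Theory* 10, 1964.

[12] Y. Li. Tableaux for the logic of strategically knowing how. *TARK*, 2023. arXiv:2307.05066.

[13] Y. Li and Y. Wang. Knowing how to plan. *TARK*, 2021. arXiv:2106.11504.

[14] E. Porat and A. Rothschild. Explicit nonadaptive combinatorial group testing schemes. *IEEE Transactions on Information Theory* 57, 2011.

[15] M. Ruszinkó. On the upper bound of the size of the $r$-cover-free families. *Journal of Combinatorial Theory, Series A* 66, 1994.

[16] M. Y. Vardi. On the complexity of epistemic reasoning. *LICS*, 1989.

[17] Y. Wang. A logic of knowing how. *LORI*, 2015. arXiv:1505.06651.
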